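# The Price of Tuning and Stopping a Gibbs Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lever, Laviolette and Shawe-Taylor bounded the risk of the Gibbs posterior when the inverse temperature $\gamma$, the regularization weight $\eta$ and the sample size $m$ are fixed in advance. We prove a bound that holds for all $\gamma$, $\eta$ and $m$ at once. After the log-odds of the risk are shifted by $\gamma/m$, their complexity term of order $\gamma^2/m$ becomes $\frac12\ln(1+\gamma)+\frac12\ln(1+\eta)+\ln(1+\gamma/\sqrt m)$, up to lower-order terms when $\gamma\le m$. A matching lower bound shows that all three coefficients are optimal.

## 1 Introduction

Our starting point is Theorem 3 of Lever et al. (2010), which builds on the localized priors of Catoni (2007). For the Gibbs posterior $Q$ at inverse temperature $\gamma$, it states that with probability at least $1-\delta$,

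$$\mathrm{kl}\big(\widehat{\mathrm{risk}}(G_Q),\mathrm{risk}(G_Q)\big)\le\frac1m\left(\frac{\gamma}{\sqrt m}\sqrt{\ln\frac{\xi(m)}\delta}+\frac{\gamma^2}{4m}+\ln\frac{\xi(m)}\delta\right),\tag{1}$$

where $\xi(m)\le2\sqrt m$. The temperature, any regularizer and the sample size must all be chosen before the data are seen. A learner will usually want to tune the first two on the sample, and to collect data until the result is satisfactory. Lever et al. suggest a union bound over a grid of temperatures. We ask what these freedoms really cost.

To see the cost, one must first remove the term $\gamma^2/m$, which can hide it. We compare the empirical risk with the number obtained by lowering the log-odds of the risk by $\gamma/m$. A short argument (Theorem 1) then bounds the divergence by $\frac1m\ln\frac{6m(m+1)}\delta$ for all $\gamma$ simultaneously.

The main result (Theorem 2) is uniform in $\gamma$, in the weight $\eta$ of a bounded regularizer, and in $m$. For $\gamma\le m$, and up to iterated logarithms, the bracket in (1) becomes

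$$\tfrac12\ln(1+\gamma)+\tfrac12\ln(1+\eta)+\ln\Big(1+\frac\gamma{\sqrt m}\Big)+\ln\frac1\delta .$$

The first two terms pay for tuning. The third pays for optional stopping, and disappears if $m$ is fixed. The proof bounds the reciprocal of the partition function in terms of a $U$-statistic built from posteriors on subsamples.

The last section shows that these terms cannot be improved (Theorem 3). Their sum is attained, up to a factor $1+o(1)$, at every polynomial scale of $\gamma\le m$ and $\eta$. Stopping can cost $\frac12\ln m$ even when nothing is tuned.

Several bounds of the type (1) have appeared since 2010 (Lever et al., 2013; Dziugaite & Roy, 2018; Rivasplata et al., 2020; Aminian et al., 2024). Maurer (2024) bounds the generalization gap by $\gamma/m+\sqrt{\ln(1/\delta)/2m}$, and also gives a fast-rate version with a term of order $\gamma^2/m^2$. These results concern fixed $\gamma$ and $m$. The closest work on tuning is that of Oneto et al. (2016), who show that the localized prior and posterior can be tuned on the sample without worsening the rate of (1). Maurer (2025) and Maurer et al. (2026) use information about the whole loss landscape. Their bounds can be informative for $\gamma\gg m$ and are not comparable with ours.

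Time-uniform PAC-Bayes bounds are given by Chugg et al. (2023) and Jang et al. (2023). For a fixed prior, the former obtain uniformity in $m$ at the cost of a constant factor and an iterated logarithm. However, the divergence of a Gibbs posterior from a fixed prior can be of order $\gamma$. We borrow their use of reverse martingales, along with the method of mixtures (Robbins, 1970).

Three further ingredients come from elsewhere. The shifted risk is the training error predicted by the annealed approximation of statistical mechanics (Seung et al., 1992). Our expansion over subsamples is in the manner of Fortuin and Kasteleyn (1972). The lower bound uses the Poisson form, due to Ruelle (1987), of the random energy model of Derrida (1981).

## 2 Preliminaries

Examples $(X_1,Y_1),(X_2,Y_2),\dots$ are drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. Let $\mathcal H$ be a class of classifiers, with $(h,x)\mapsto h(x)$ measurable, and let $\mathrm{risk}(h):=\mathbb P(h(X)\ne Y)$. For a finite set $T$ of indices, $k_T(h)$ is the number of errors of $h$ on those examples, and $\widehat{\mathrm{risk}}_T(h):=k_T(h)/|T|$, taken to be $0$ if $T=\emptyset$. We write $m$ in place of $T=\{1,\dots,m\}$. The true and empirical risks of the Gibbs classifier $G_\rho$ are the averages of these quantities over $h\sim\rho$.

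Fix a probability measure $\mu$ on $\mathcal H$ and a regularizer $F:\mathcal H\to[0,1]$, both independent of the sample. For $\gamma,\eta\ge0$, the Gibbs posterior $Q_{T,\gamma,\eta}$ has $\mu$-density

$$q_{T,\gamma,\eta}(h)\propto\exp\big(-\gamma\,\widehat{\mathrm{risk}}_T(h)-\eta F(h)\big).$$

A regularizer with a fixed weight, bounded or not, can be absorbed into $\mu$. This therefore covers every posterior to which (1) applies.

Let $\mathrm{kl}(u,v):=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$, and recall that $\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}$. Let $\mathrm{kl}_+(u,v)$ equal $\mathrm{kl}(u,v)$ if $u<v$, and $0$ otherwise. Define

$$\varphi_\beta(p):=\frac{pe^{-\beta}}{1-p+pe^{-\beta}},\qquad d_\beta(u,p):=\mathrm{kl}_+\big(u,\varphi_\beta(p)\big).$$

The map $\varphi_\beta$ lowers log-odds by $\beta$, and is convex for $\beta\ge0$. Since $\mathrm{kl}_+$ is jointly convex and nondecreasing in its second argument, $d_\beta$ is jointly convex.

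We use the change of measure inequality

$$\mathbb E_{h\sim\rho}f(h)\le\mathrm{KL}(\rho\|Q)+\ln\mathbb E_{h\sim Q}e^{f(h)},\tag{2}$$

and the bound $\xi(m):=\sum_{k=0}^m\binom mk(\frac km)^k(1-\frac km)^{m-k}\le2\sqrt m$ for $m\geq1$ (Maurer, 2004; Germain et al., 2015). We set $\xi(0):=1$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

### 2.1 The Envelope of a Family of Posteriors

In place of a single prior we use the pointwise supremum of a family of posterior densities. Its integral is the Shtarkov sum of the family (Shtarkov, 1987), a quantity linked to PAC-Bayes analysis by Grünwald and Mehta (2019). The covering in the next proof is the parametrization of monotone maps due to Minty (1962).

**Lemma 1.** *For every sample, every $T$ and all $\Gamma,\Theta\ge1$,*

$$\int\sup_{\gamma\le\Gamma,\ \eta\le\Theta}q_{T,\gamma,\eta}(h)\,\mu(dh)\le15\sqrt{\Gamma\Theta}.$$

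*Proof.* Put $\theta=(\gamma/\sqrt\Gamma,\eta/\sqrt\Theta)$ and $t=(\sqrt\Gamma\,\widehat{\mathrm{risk}}_T(h),\sqrt\Theta F(h))$. Both lie in the box $[0,\sqrt\Gamma]\times[0,\sqrt\Theta]$. The log-density has the form $f(\theta,t)=-\theta\cdot t-\psi(\theta)$. For each $t$, choose a maximizer $\theta(t)$ in the box.

The vectors $\theta(t)-t$ are covered by at most $9\sqrt{\Gamma\Theta}$ unit squares. Suppose that $t,t'$, with maximizers $\theta,\theta'$, give vectors in the same square. The differences $f(\theta,t)-f(\theta',t)$ and $f(\theta',t')-f(\theta,t')$ are nonnegative, and their sum is

$$-(\theta-\theta')\cdot(t-t')\le\tfrac14\|(\theta-t)-(\theta'-t')\|^2\le\tfrac12 .$$

Choose one $t'$ for each occupied square. The supremum is then at most $\sqrt e$ times a sum of at most $9\sqrt{\Gamma\Theta}$ probability densities. □

## 3 Prediction with a Tuned Gibbs Posterior

Our aim is to control the exponential moment, under $Q_{n,\gamma,\eta}$, of

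$$J=J_{n,\gamma}(h):=n\,d_{\gamma/n}\big(\widehat{\mathrm{risk}}_n(h),\mathrm{risk}(h)\big).$$

By Fubini's theorem, almost surely $\mu$-almost every classifier of risk $0$ or $1$ has all its empirical risks equal to its risk. For these classifiers $J=0$.

We treat the other classifiers one at a time. Fix $h$ with $p:=\mathrm{risk}(h)\in(0,1)$, and write $\hat p_T:=\widehat{\mathrm{risk}}_T(h)$. For $a\in(0,1)$ and $g\in\mathcal H$, let

$$L_a(g,T):=\Big(\frac ap\Big)^{k_T(g)}\Big(\frac{1-a}{1-p}\Big)^{|T|-k_T(g)},\qquad Z_a(T):=\int L_a(g,T)\,e^{-\eta(F(g)-F(h))}\mu(dg).$$

Here $p$ is the risk of $h$, whatever $g$ may be. Put $\hat L_T:=\sup_aL_a(h,T)$, so that

$$\hat L_T=L_a(h,T)\,e^{|T|\,\mathrm{kl}(\hat p_T,a)}\quad\text{for every }a.\tag{3}$$

If $a=\varphi_\alpha(p)$, then $L_a(g,T)$ is proportional to $e^{-\alpha k_T(g)}$, and hence

$$q_{T,\alpha|T|,\eta}(h)=L_a(h,T)/Z_a(T).\tag{4}$$

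### 3.1 A Fixed Sample Size: Explicit Constants

The first result introduces the use of subsamples in its simplest form.

**Theorem 1.** *Fix $m$, $\eta$ and $\delta\in(0,1]$. With probability at least $1-\delta$, the following holds for all $\gamma\ge0$ and all distributions $\rho$ on $\mathcal H$, where $R=\mathrm{risk}(G_\rho)$:*

$$\min_{\varphi_{\gamma/m}(R)\le r\le R}\mathrm{kl}\big(\widehat{\mathrm{risk}}_m(G_\rho),r\big)\le\frac1m\left(\mathrm{KL}(\rho\|Q_{m,\gamma,\eta})+\ln\frac{6m(m+1)}\delta\right).$$

*Proof.* With $\hat R=\widehat{\mathrm{risk}}_m(G_\rho)$, the left side equals $d_{\gamma/m}(\hat R,R)+\mathrm{kl}_+(1-\hat R,1-R)$, which is jointly convex. Put $J':=m\,\mathrm{kl}_+(1-\hat p_m,1-p)$. By (2) and the inequalities of Jensen and Markov, it suffices to prove

$$\mathbb E\int\sup_\gamma q_{m,\gamma,\eta}(h)\,e^{J+J'}\mu(dh)\le6m(m+1).$$

At most one of $J,J'$ is nonzero, so $e^{J+J'}\le e^J\mathbf 1\{0<p<1\}+e^{J'}$. Let $q_T^*:=\sup_{\gamma\ge0}q_{T,\gamma,\eta}$. Its integral over each level set of $k_T$ is at most $1$, so $\int q_T^*\,d\mu\le m+1$ for $T\subseteq\{1,\dots,m\}$.

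For the term $e^J$, let $r=\varphi_{\gamma/m}(p)$, take $0<a<r$, and put $\tau=(p-r)/(p-a)$. Each factor of $L_r$ equals $1-\tau$ plus $\tau$ times the corresponding factor of $L_a$. Expanding the product gives

$$Z_r(m)=\sum_{T\subseteq\{1,\dots,m\}}\tau^{|T|}(1-\tau)^{m-|T|}Z_a(T).$$

Let $\pi_T:=\max_{0\le\tau\le1}\tau^{|T|}(1-\tau)^{m-|T|}$. By convexity of $z\mapsto1/z$ and (4),

$$\frac{L_a(h,m)}{Z_r(m)}\le\sum_T\pi_T\,\frac{L_a(h,T)}{Z_a(T)}\,L_a(h,T^c)\le\sum_T\pi_T\,q_T^*(h)\,\hat L_{T^c}.$$

The supremum of the left side over $a<r$ is $q_{m,\gamma,\eta}(h)e^J$, and the right side does not depend on $\gamma$. The variables $q_T^*(h)$ and $\hat L_{T^c}$ are independent, $\mathbb E\hat L_{T^c}=\xi(m-|T|)\le2\sqrt m$, and $\sum_T\pi_T=\xi(m)$. This term therefore contributes at most $4m(m+1)$.

For the term $e^{J'}$, replace an example that $h$ classifies correctly by one on which it errs. No difference $k_m(h)-k_m(g)$ decreases, so $q_m^*(h)$ does not increase. Thus $\mathbb E[q_m^*(h)\mid k_m(h)]$ is nonincreasing in $k_m(h)$, while $J'$ is nondecreasing. Chebyshev's association inequality gives

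$$\mathbb E[q_m^*(h)e^{J'}]\le\mathbb Eq_m^*(h)\cdot\mathbb Ee^{J'}\le\xi(m)\,\mathbb Eq_m^*(h).$$

This term contributes at most $2\sqrt m(m+1)$. □

For example, take $m=10^5$, $\gamma=m/2$, $\delta=0.05$ and a Gibbs posterior with empirical risk $0.1$. Inequality (1) certifies a risk of about $0.24$, provided $\gamma$ was chosen beforehand. Theorem 1 certifies $0.166$ however $\gamma$ was chosen.

### 3.2 Comparison with Subsamples of One Size

To let the sample size vary, we replace subsamples of random size by subsamples of a fixed size $j$. Write $\mathrm{av}_T$ for the average over all $j$-element subsets $T$ of $\{1,\dots,n\}$.

**Lemma 2.** *If $1\le j\le n$, $0<r'\le r\le p$ and $j(p-r')=n(p-r)$, then*

$$\mathrm{av}_TZ_{r'}(T)\le\frac r{r'}\,Z_r(n).$$

*Proof.* The factor that one example contributes to $L_r(g,\cdot)$ is

$$\frac rp+\Big(1-\frac rp\Big)\frac{\mathbf 1\{g\text{ is correct}\}}{1-p}.$$

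Let $V_i\ge0$ be the average, over $i$-element subsets $U$ of $\{1,\dots,n\}$, of

$$(1-p)^{-i}\int\mathbf 1\{k_U(g)=0\}\,e^{-\eta(F(g)-F(h))}\mu(dg).$$

Put $v=n(1-r/p)=j(1-r'/p)$, and let $\mathrm{Bin}$ denote the binomial probability function. Expanding the products gives

$$Z_r(n)=\sum_i\mathrm{Bin}(i;n,v/n)V_i,\qquad\mathrm{av}_TZ_{r'}(T)=\sum_i\mathrm{Bin}(i;j,v/j)V_i .$$

Since $1-v/n=r/p$ and $1-v/j=r'/p$, the claim follows term by term from Lemma 6 of the Appendix. □

Now fix $x\ge2$ and $\Gamma,\Theta\ge1$, and define

$$\bar q_T(h):=\sup_{\gamma'\le2x\Gamma,\ \eta\le\Theta}q_{T,\gamma',\eta}(h),\qquad W_T:=\frac{\bar q_T(h)}{\hat L_T},\qquad M_{j,n}:=\mathrm{av}_T\sqrt{W_T}.$$

For fixed $h$, $M_{j,n}$ is a $U$-statistic of order $j$ with a bounded kernel. The kernel does not depend on $n$, $\gamma$ or $\eta$.

Suppose that $1\le J_{n,\gamma}(h)\le x$. Write $\hat p=\hat p_n$ and $r=\varphi_{\gamma/n}(p)$, so that $\hat p<r\le p$. For $0\le s<1$, set

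$$\tau:=\frac{p-r}{p-\hat p},\qquad r_s:=\hat p+s(r-\hat p),\qquad j(s):=\frac{n(p-r)}{p-r_s}=\frac{n\tau}{1-s(1-\tau)}.\tag{5}$$

Let $j_0:=j(1/(2x))$ and $j_1:=j(1/x)$. Then $n\tau\le j_0\le j_1<n$. We call an integer $j$ *admissible* in either of two cases:

- $j_0\le\frac12$ and $j=0$;
- $j_0>\frac12$ and $j_0\le j\le\lceil j_1\rceil$.

Admissibility depends only on $n,\gamma,\hat p,p$ and $x$.

**Lemma 3.** *If $\gamma\le\Gamma$, $\eta\le\Theta$, $1\le J\le x$ and $j$ is admissible, then*

$$q_{n,\gamma,\eta}(h)\,e^J\le2e^5x\,\hat L_n\,M_{j,n}^2 .$$

*Proof.* By (3) and (4), the left side equals $\hat L_n/Z_r(n)$.

Suppose first that $j=0$. Every factor of $L_r$ is at least $r/p\ge1-\tau$, and $n\tau\le\frac12$. Hence $Z_r(n)\ge Z_r(\emptyset)/2$. Since $1/Z_r(\emptyset)=q_{\emptyset,0,\eta}(h)\le M_{0,n}^2$, the claim follows.

Now let $j\ge1$ and $r':=p-\frac nj(p-r)$. From $j_0\le j\le n$ we get $r\ge r'\ge r_{1/(2x)}\ge r/(2x)$. We need two further facts about $r'$.

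First, write $r'=\varphi_\alpha(p)$, and put $u_t=tr+(1-t)p$ and $u_t'=tr'+(1-t)p$. Then $u_t'\ge(r'/r)u_t$ and $1-u_t'\ge1-u_t$, so

$$j\alpha=j(p-r')\int_0^1\frac{dt}{u_t'(1-u_t')}\le\frac r{r'}\,n(p-r)\int_0^1\frac{dt}{u_t(1-u_t)}=\frac r{r'}\gamma\le2x\Gamma.\tag{6}$$

Second, $j\,\mathrm{kl}(\hat p,r')\le4$. Indeed, convexity gives $\mathrm{kl}(\hat p,r_{1/x})\le\mathrm{kl}(\hat p,r)/x\le1/n$. If $j\le j_1$, then $\hat p\le r'\le r_{1/x}$, which suffices. If $j>j_1$, then $r'$ is a convex combination of $r_{1/x}$ and $p$, with weight $j_1/j$ on the former. Using $j\le j_1+1$ and $j_1>\frac12$, we get

$$j\,\mathrm{kl}(\hat p,r')\le j/n+j\ln(j/j_1)\le1+j/j_1\le4 .$$

Over a uniformly chosen $T$, the variable $\hat p_T$ has mean $\hat p$ and variance at most $\hat p(1-\hat p)/j$. Therefore

$$\mathrm{av}_T\,j\,\mathrm{kl}(\hat p_T,r')=j\,\mathrm{kl}(\hat p,r')+\mathrm{av}_T\,j\,\mathrm{kl}(\hat p_T,\hat p)\le5.\tag{7}$$

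By (3), (4) and (6), $1/Z_{r'}(T)\le W_T\,e^{j\,\mathrm{kl}(\hat p_T,r')}$. Lemma 2, (7) and two applications of the arithmetic–geometric mean inequality now give

$$\frac1{Z_r(n)}\le\frac{2x}{\mathrm{av}_TZ_{r'}(T)}\le2x\exp\Big(\mathrm{av}_T\ln\frac1{Z_{r'}(T)}\Big)\le2e^5x\exp(\mathrm{av}_T\ln W_T)\le2e^5x\,M_{j,n}^2 .\qquad\square$$

### 3.3 All Temperatures, Weights and Sample Sizes

The factor $\hat L_n$ in Lemma 3 is dominated by a sum of likelihood ratios, which are forward martingales. The factor $M_{j,n}$ is a reverse martingale. The two can be combined because changing measure by one of these likelihood ratios leaves the examples i.i.d.

**Lemma 4.** *Let $N\ge1$ be an integer and $B:=1+\sqrt N(e^{\Gamma/N}-1)$. With probability at least $1-\delta$, for all $N\le n<2N$, $\gamma\le\Gamma$ and $\eta\le\Theta$,*

$$\mathbb E_{h\sim Q_{n,\gamma,\eta}}\big[e^J\mathbf 1\{1\le J\le x\}\big]\le\frac{Cx^3B\sqrt{\Gamma\Theta}\,\ln(4N)}\delta.\tag{8}$$

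*If only $n=N$ is considered, the same holds with $B=1$.*

*Proof.* Lemma 7 of the Appendix provides a deterministic set $\mathcal J$ of at most $CxB\ln(4N)$ integers that always contains an admissible one. For each $j\in\mathcal J$, Lemma 8 provides a finite set $\mathcal A_j(p)\subset(0,1)$. By (3), that lemma gives

$$\sum_{a\in\mathcal A_j(p)}L_a(h,j)\le C\sqrt x\,\hat L_j,\tag{9}$$

and also $\hat L_n\le C\sum_{a\in\mathcal A_j(p)}L_a(h,n)$ whenever $j$ is admissible. By Lemma 3, for all $\gamma\le\Gamma$ and $\eta\le\Theta$ the left side of (8) is at most

$$R_n:=Cx\sum_{j\in\mathcal J,\ j\le n}\ \int_{\{0<p<1\}}\ \sum_{a\in\mathcal A_j(p)}L_a(h,n)\,M_{j,n}^2\ \mu(dh).$$

Let $\sigma$ be a stopping time with values in $[N,2N)$, and fix $h$, $j$ and $a$. The one-example factor of $L_a(h,\cdot)$ has mean $1$ under $D$. Thus $L_a(h,n)$ is the density, on the first $n$ examples, of another i.i.d. law $\mathbb P_a$. Under any i.i.d. law, the $U$-statistics $(M_{j,n})_{n\ge j}$ form a reverse martingale (Serfling, 1980, Chapter 5). Doob's $L^2$ inequality gives

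$$\mathbb E\big[L_a(h,\sigma)M_{j,\sigma}^2;\ \sigma\ge j\big]=\mathbb E_a\big[M_{j,\sigma}^2;\ \sigma\ge j\big]\le\mathbb E_a\max_{j\le n<2N}M_{j,n}^2\le4\,\mathbb E_aM_{j,j}^2=4\,\mathbb E\big[L_a(h,j)W_j\big].$$

By (9), the sum of the right side over $a$ is at most $C\sqrt x\,\mathbb E\bar q_j(h)$. By Lemma 1, $\int\bar q_j\,d\mu\le15\sqrt{2x\Gamma\Theta}$. Summing over $j$, we obtain

$$\mathbb ER_\sigma\le Cx^3B\sqrt{\Gamma\Theta}\,\ln(4N).$$

Take $\sigma$ to be the first $n\in[N,2N)$ at which $R_n$ exceeds this bound divided by $\delta$, or $2N-1$ if there is none. Markov's inequality proves the first claim. For the second, take $\sigma=N$ and use the smaller set $\mathcal J$ of Lemma 7. □

The main result follows by a union bound over scales.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $D,\mathcal H,\mu,F$ and $\delta\in(0,1]$.*

*(a) With probability at least $1-\delta$, simultaneously for all $m\ge1$, all $\gamma,\eta\ge0$ and all distributions $\rho$ on $\mathcal H$,*

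$$\mathrm{kl}_+\Big(\widehat{\mathrm{risk}}_m(G_\rho),\ \varphi_{\gamma/m}\big(\mathrm{risk}(G_\rho)\big)\Big)\le\frac{\Lambda+C\ln(2+\Lambda+\ln m)}m,\tag{10}$$

*where*

$$\Lambda:=\mathrm{KL}(\rho\|Q_{m,\gamma,\eta})+\tfrac12\ln(1+\gamma)+\tfrac12\ln(1+\eta)+\Big[\ln\Big(1+\frac\gamma{\sqrt m}\Big)+\frac{4\gamma}m\Big]+\ln\frac1\delta .$$

*(b) For each fixed $m$, the same statement holds with the square bracket omitted.*

*Proof.* Apply Lemma 4 with $N=2^{i_1}$, $\Gamma=2^{i_2}$ and $\Theta=2^{i_3}$ for all integers $i_1,i_2,i_3\ge0$, and with $x=2,4,8,\dots$. Give each application the failure probability $\delta/(8xI)$, where $I=\prod_{l=1}^3(i_l+1)^2$. These probabilities sum to less than $\delta$. We work on the event that no application fails.

Given $m,\gamma,\eta$, choose $N\le m<2N$ and the least available $\Gamma\ge\gamma$ and $\Theta\ge\eta$. Then $\Gamma\le1+2\gamma$, $\Theta\le1+2\eta$, and

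$$B\le1+\frac\Gamma{\sqrt N}e^{\Gamma/N}\le C\Big(1+\frac\gamma{\sqrt m}\Big)e^{4\gamma/m}.$$

Every $J\ge1$ satisfies $J\le x\le2J$ for some available $x$. With $Q=Q_{m,\gamma,\eta}$, it follows that

$$\mathbb E_{h\sim Q}\frac{e^J}{(1+J)^5}\le e+\sum_x\Big(\frac2x\Big)^5\frac{Cx^4IB\sqrt{\Gamma\Theta}\ln(4N)}\delta\le\frac{CIB\sqrt{\Gamma\Theta}\ln(4N)}\delta .$$

Each of $\ln(4N)$, $i_1+1$, $i_2+1$ and $i_3+1$ is at most $C(2+\Lambda+\ln m)$. We may assume that $\mathrm{KL}(\rho\|Q)$ is finite, and then (2) gives

$$\mathbb E_{h\sim\rho}\big[J-5\ln(1+J)\big]\le y:=\Lambda+C\ln(2+\Lambda+\ln m).$$

Put $\bar J=\mathbb E_{h\sim\rho}J$. Since $J-5\ln(1+J)\ge J/2-C$, we have $\bar J\le2y+C$. Concavity of the logarithm then gives $\bar J\le y+5\ln(1+2y+C)$. By convexity of $d_{\gamma/m}$, the left side of (10) is at most $\bar J/m$. This proves (a).

For (b), take $N=m$ and $B=1$, and omit the union over $i_1$. □

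For the Gibbs posterior itself the KL term is zero. To compare with earlier bounds, let $\varepsilon$ be the right side of (10), let $\beta=\gamma/m$, and let $\hat R,R$ be the empirical and true risks. Since $R-\varphi_\beta(R)\le\beta/4$, Pinsker's inequality gives

$$R-\hat R\le\frac\gamma{4m}+\sqrt{\varepsilon/2}.$$

If $\hat R=0$, then $R\le e^\beta\varepsilon$, so the term of order $\gamma^2/m^2$ in (1) is absent.

We can also return to the form of (1). For $r=\varphi_\beta(R)$ we have $\mathrm{kl}(\hat R,R)=\mathrm{kl}(\hat R,r)+\mathrm{kl}(r,R)+\beta(r-\hat R)$ and $\mathrm{kl}(r,R)\le\beta^2/8$. Hence

$$m\,\mathrm{kl}_+(\hat R,R)\le\Big(\frac\gamma{\sqrt{8m}}+\sqrt{m\varepsilon}\Big)^2 .$$

For $\sqrt{m\ln m}\ll\gamma\le m$, the new risk bound is therefore tighter than (1) and than the gap bound of Maurer (2024), even when all parameters were fixed beforehand. For a single small $\gamma$ fixed beforehand, Maurer's bound avoids our logarithms and can be better. We have not optimized $C$, so Theorem 1 is the version to use numerically.

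## 4 Optimality of the Bound

We now construct problems on which a learner who tunes and stops incurs the whole of $\Lambda$. Fix exponents $a_\gamma\in(0,1]$ and $a_\eta\ge0$. For large $N$, put

$$\Gamma=N^{a_\gamma},\quad\Theta=N^{a_\eta},\quad b=\Gamma/\sqrt N,\quad\ell=\ln N,\quad\kappa=1-\frac1{2+b}\in[\tfrac12,1).$$

Let $\mathcal P$ be the grid in $[\frac14,\frac12]$ of step $\ell/\sqrt\Gamma$, and let $\mathcal F$ be the grid in $[0,\frac12]$ of step $\ell/\sqrt\Theta$. Each grid starts at the left endpoint.

A *mark* is a triple $\omega=(p',f',z)\in\mathcal P\times\mathcal F\times\{0,1\}^{2N}$, and we write $k_n(z)=z_1+\dots+z_n$. Let $\nu$ be the measure on marks that gives $(p',f')$ the weight

$$\exp\big(-\Gamma(1-p')^2/16-\kappa\Theta(1-f')^2/2\big),$$

and under which, given $(p',f')$, the coordinates of $z$ are i.i.d. Bernoulli$(p')$.

Let $(u_i,\omega_i)_{i\ge1}$, with $\omega_i=(p_i,f_i,z^i)$, be a Poisson process of intensity $\kappa u^{-1-\kappa}du\otimes\nu$ on $u>0$. Since $\kappa<1$, $\sum_iu_i$ is almost surely finite. The triples $(u_i,p_i,f_i)$ define a learning problem as follows:

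- Inputs lie in $\{-1,+1\}^{\mathbb N}$ and have independent coordinates, the $i$th being $-1$ with probability $p_i$. The label is always $+1$.
- The classifier $h_i$ returns coordinate $i$, with $\mu(\{h_i\})\propto u_i$ and $F(h_i)=f_i$.

Given the problem, the vectors $z^i$ have exactly the joint law of the error indicators of the $h_i$ on $2N$ examples. We identify them with those indicators.

Put $w=\lceil\ell^2N^2/\Gamma^2\rceil$ and $S=1+\lfloor N/w\rfloor$, and let $n_s=N+sw$ for $0\le s<S$. A *setting* is a triple $g=(s,p,f)$ with $p\in\mathcal P$ and $f\in\mathcal F$. It determines

$$n=n_s,\qquad\eta=\Theta(1-f),\qquad r^\circ=p-\frac{\Gamma p(1-p)^2}{8n}.$$

Define $\beta$ by $\varphi_{\kappa\beta}(p)=r^\circ$, and let $\gamma=n\beta$ and $r=\varphi_\beta(p)$. Finally, let

$$P_g(d\omega):=Z_g^{-1}e^{-\kappa\beta k_n(z)-\kappa\eta f'}\nu(d\omega),\qquad y_{g,i}:=Z_g^{-1/\kappa}\,u_i\,e^{-\beta k_n(z^i)-\eta f_i},$$

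where $Z_g$ makes $P_g$ a probability measure. Then $Q_{n,\gamma,\eta}(\{h_i\})\propto y_{g,i}$. By the mapping theorem (Last & Penrose, 2017), the points $(y_{g,i},\omega_i)$ form a Poisson process of intensity $\kappa y^{-1-\kappa}dy\otimes P_g$.

All estimates below are for $N\to\infty$ and are uniform in $g$.

**Lemma 5.** *Every setting has $\gamma\in[\Gamma/16,\Gamma]$ and $\eta\in[\Theta/2,\Theta]$. Fix $c'>0$ and put $t_g=\sqrt{2c'\ell\,r(1-r)/n}$.*

*(i) There are pairwise disjoint sets $E_g$ of marks with $P_g(E_g)\ge N^{-c'-o(1)}$, on which $p'=p$ and $k_n(z)/n\le r-t_g$.*

*(ii) The function $U_g(\omega):=1+\sqrt N\big(|p'-p|+|k_n(z)/n-r|\big)$ has $P_g$-mean at most $C$.*

*Proof.* The range of $\eta$ is immediate. We have $r^\circ\ge0.9p$ and $\kappa\beta=\int_{r^\circ}^p\frac{du}{u(1-u)}$. Hence $\kappa\gamma$ lies between $\Gamma(1-p)/8$ and $\Gamma(1-p)/7.2$, which gives the range of $\gamma$. In particular $\beta\le\Gamma/N\le1$, $r\in[\frac1{12},\frac12]$, and

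$$0\le r^\circ-r\le(1-\kappa)\beta/4\le1/(4\sqrt N).\tag{11}$$

Under $P_g$, the log-probability of $(p',f')$ is, up to a constant,

$$-\frac{\Gamma(1-p')^2}{16}+n\ln\big(1-p'+p'e^{-\kappa\beta}\big)-\frac{\kappa\Theta(1-f')^2}2-\kappa\eta f'.$$

At $p'=p$, the derivative of the second term is $-n(p-r^\circ)/(p(1-p))=-\Gamma(1-p)/8$. The whole expression is therefore stationary at $(p,f)$. Its second derivatives in $p'$ and $f'$ are at most $-\Gamma/8$ and $-\Theta/2$ respectively. So each of the polynomially many other grid points has probability at most $e^{-\ell^2/16}$.

Given $p'=p$, the coordinates of $z$ are independent under $P_g$. They have mean $r^\circ\le p-\Gamma/(128N)$ up to index $n_s$, and mean $p$ afterwards. Let $\hat s(\omega)$ be the largest $s'\in\{1,\dots,S-1\}$ for which the average of $z$ over $(n_{s'-1},n_{s'}]$ is at most $p'-\Gamma/(256N)$, or $0$ if there is none.

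The sets $A_g=\{\omega:(\hat s,p',f')=g\}$ are disjoint. Hoeffding's inequality on each block of length $w$, together with the bound on the other grid points, gives $P_g(A_g)\ge1-e^{-\ell^2/C}$ for large $N$.

Let $E_g=A_g\cap\{k_n(z)/n\le r-t_g\}$. By (11), each of the $\lfloor\sqrt n\rfloor$ largest integers $k\le n(r-t_g)$ satisfies $n\,\mathrm{kl}(k/n,r^\circ)=c'\ell+O(\sqrt\ell)$. By Stirling's formula, $\mathrm{Bin}(k;n,r^\circ)=n^{-1/2}N^{-c'+o(1)}$ for each of them. Summing proves (i).

Part (ii) follows from (11), the binomial variance, and $P_g(p'\ne p)\le e^{-\ell^2/C}$. □

**Theorem 3.** *Let $c>0$. In each of the cases below there is a sequence of problems $(D,\mathcal H,\mu,F)$, indexed by $N$, with the following property. With probability tending to $1$, some $Q=Q_{m,\gamma,\eta}$ in the stated range has $\mathrm{risk}(G_Q)\in[\frac15,\frac35]$ and*

$$\mathrm{kl}_+\Big(\widehat{\mathrm{risk}}_m(G_Q),\ \varphi_{\gamma/m}\big(\mathrm{risk}(G_Q)\big)\Big)\ge\frac{c\ln N}m .$$

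*(a) $c<\frac{a_\gamma}2+\frac{a_\eta}2+(a_\gamma-\frac12)_+$, with $m\in[N,2N]$, $\gamma\in[\Gamma/16,\Gamma]$ and $\eta\in[\Theta/2,\Theta]$.*

*(b) $c<\frac{a_\gamma}2+\frac{a_\eta}2-(a_\gamma-\frac12)_+$, with $m=N$ and the same ranges of $\gamma$ and $\eta$.*

*(c) $c<\frac12$, with $m\in[N,2N]$, $\gamma=m$ and $\eta=0$.*

*Proof.* Consider (a). Choose $c'>c$ below the stated threshold, and put $K=(2+b)\ell$. Call $i$ a *candidate* if, for some $g$, $\omega_i\in E_g$ and $y_{g,i}\ge K$. This $g$ is unique because the $E_g$ are disjoint.

We have $S\ge(1+b)^2/(8\ell^2)$, $|\mathcal P|\ge\sqrt\Gamma/(4\ell)$ and $|\mathcal F|\ge\sqrt\Theta/(2\ell)$. The number of candidates is therefore Poisson with mean

$$\lambda=K^{-\kappa}\sum_gP_g(E_g)\ge\frac{S|\mathcal P||\mathcal F|}K\,N^{-c'-o(1)}\ge\sqrt{\Gamma\Theta}\,(1+b)\,N^{-c'-o(1)}\longrightarrow\infty.\tag{12}$$

We next show that most candidates dominate the posterior of their setting. Fix $g$. The probability that some $y_{g,i}$ exceeds $\sqrt\ell$ is at most $\ell^{-\kappa/2}\le\ell^{-1/4}$. By Lemma 5(ii),

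$$\mathbb E\sum_{i:\ y_{g,i}\le\sqrt\ell}y_{g,i}U_g(\omega_i)\le\frac{C\ell^{(1-\kappa)/2}}{1-\kappa}\le CK\ell^{-3/4}.$$

Hence $\sum_iy_{g,i}U_g(\omega_i)>K/\sqrt\ell$ with probability at most $C\ell^{-1/4}$. Call a candidate $i$, with setting $g$, *dominant* if

$$\sum_{i'\ne i}y_{g,i'}U_g(\omega_{i'})\le K/\sqrt\ell .$$

The Mecke equation (Last & Penrose, 2017, Theorem 4.1) states that, for a Poisson process $\Pi$ of intensity $\pi$ and nonnegative measurable $\Psi$,

$$\mathbb E\sum_{v\in\Pi}\Psi(v,\Pi\setminus\{v\})=\int\mathbb E\Psi(v,\Pi)\,\pi(dv).$$

So the expected number of candidates that are not dominant is at most $C\ell^{-1/4}\lambda$. With probability tending to $1$, there are more than $\lambda/2$ candidates and fewer than $\lambda/2$ non-dominant ones. A dominant candidate $i$ then exists.

For the posterior $Q$ of its setting, $\sum_{i'\ne i}Q(\{h_{i'}\})U_g(\omega_{i'})\le\ell^{-1/2}$. Consequently $Q(\{h_i\})\ge1-\ell^{-1/2}$, and

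$$|\mathrm{risk}(G_Q)-p|\le(N\ell)^{-1/2},\qquad\widehat{\mathrm{risk}}_n(G_Q)\le r-(1-\ell^{-1/2})t_g+(N\ell)^{-1/2}.$$

Now $(N\ell)^{-1/2}=o(t_g)$, and $\varphi_\beta$ is $e$-Lipschitz for $\beta\le1$. Monotonicity of $\mathrm{kl}_+$ and a second-order expansion at $r$ give

$$n\,d_\beta\big(\widehat{\mathrm{risk}}_n(G_Q),\mathrm{risk}(G_Q)\big)\ge(1-o(1))\frac{nt_g^2}{2r(1-r)}=(c'-o(1))\ln N .$$

The failure probability, averaged over the random problem, tends to $0$. For each $N$, fix a problem whose failure probability is at most this average. This proves (a).

For (b), repeat the argument with $S=1$. Then (12) becomes $\lambda\ge\sqrt{\Gamma\Theta}\,(1+b)^{-1}N^{-c'-o(1)}$.

For (c), take $\Gamma=N$, $\mathcal P=\{\frac12\}$ and $\mathcal F=\{0\}$. In every setting use $\eta=0$, $\beta=1$ and $r^\circ=\varphi_\kappa(\frac12)$. The pair $(p',f')$ is now deterministic, and both (11) and $r^\circ\le p-1/128$ still hold. So parts (i) and (ii) of Lemma 5 are unchanged, and $\lambda\ge SK^{-1}N^{-c'-o(1)}\ge N^{1/2-c'-o(1)}$. □

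In the range of case (a), for $\rho=Q$ and fixed $\delta$, the numerator in (10) is

$$\Big(\frac{a_\gamma}2+\frac{a_\eta}2+\big(a_\gamma-\tfrac12\big)_++o(1)\Big)\ln N .$$

Theorem 2(a) thus has the exact leading term for all $a_\gamma\in(0,1]$ and $a_\eta\ge0$. Case (c) rules out a distribution-free bound of iterated-logarithm type even for plain sequential updating.

The shift is also necessary. Suppose that $\gamma/m$ is replaced by $\theta\gamma/m$ for a fixed $\theta<1$. On the posteriors found in case (a) with $a_\gamma>\frac12$, Pinsker's inequality then makes the left side of (10) at least of order $\gamma^2/m^2$.

For fixed $m$, case (b) shows that Theorem 2(b) has the exact leading term when $\gamma\le\sqrt m$. For fixed $m$ and $a_\gamma>\frac12$, our bounds place the price of tuning the temperature alone between $\frac{1-a_\gamma}2\ln m$ and $\frac{a_\gamma}2\ln m$. We leave its exact value open.

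## A Technical Lemmas

The first lemma is a finite version of a known bound on the ratio of binomial to Poisson probabilities (see Dümbgen & Wellner, 2020).

**Lemma 6.** *For $v\ge0$ and an integer $i\ge0$, the quantity $(1-v/j)\,\mathrm{Bin}(i;j,v/j)$ is nondecreasing over integers $j>v$.*

*Proof.* We may assume $i\le j$. Put $n=j+1$, $l=n-i\in\{1,\dots,n\}$ and $u=1/(n-v)\in[1/n,1)$. The ratio of the value at $j$ to the value at $n$ is

$$l\,u(1-u)^l\,(1-1/n)^{-n}.$$

If $l<n$, maximizing over $u$ gives $lu(1-u)^l\le(1-\frac1{l+1})^{l+1}\le(1-\frac1n)^n$. If $l=n$, then $nu(1-u)^n$ is decreasing for $u\ge1/n$, so it is again at most $(1-\frac1n)^n$. □

The remaining lemmas use the notation of (5), with $1\le J\le x$ and $\gamma\le\Gamma$.

**Lemma 7.** *Let $B=1+\sqrt N(e^{\Gamma/N}-1)$. There is a set $\mathcal J\subseteq\{0,\dots,2N-1\}$, depending only on $N,\Gamma,x$, that contains an admissible integer whenever $N\le n<2N$ and has $|\mathcal J|\le CxB\ln(4N)$. For $n=N$ alone, there is such a set with $|\mathcal J|\le Cx\ln(4N)$.*

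*Proof.* From $J\ge1$ we get $r-\hat p\ge\sqrt{r(1-r)/n}$. Also

$$p-r=(e^{\gamma/n}-1)\,r(1-p)\le(e^{\Gamma/N}-1)\,r(1-r).$$

Hence $\tau/(1-\tau)=(p-r)/(r-\hat p)\le B-1$, and (5) gives

$$\frac{j_1}{j_0}\ge1+\frac{1-\tau}{2x}\ge1+\frac1{2xB}.$$

So $[j_0,j_1]$ contains an integer power of $1+\frac1{2xB}$. Let $\mathcal J$ consist of $0$ and the ceilings of all such powers in $[\frac12,2N-1]$.

For $n=N$, use instead

$$\frac{j(s)}{n-j(s)}=\frac\tau{(1-\tau)(1-s)}.$$

When $\tau>0$, this grows by a factor of at least $1+\frac1{2x}$ as $s$ goes from $\frac1{2x}$ to $\frac1x$. Let $\mathcal J$ consist of $0$ and the ceilings of all $t\in[\frac12,n)$ for which $t/(n-t)$ is an integer power of $1+\frac1{2x}$. Those $t$ exceeding $n-1$ all have ceiling $n$. The others satisfy $\frac1{2n}\le\frac t{n-t}\le n$, so there are at most $Cx\ln(4N)$ of them. □

**Lemma 8.** *For $0\le j<2N$ and $p\in(0,1)$ there is a finite set $\mathcal A_j(p)\subset(0,1)$, determined by $N,x,j,p$ and measurable in $p$, such that:*

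*(i) $\sum_{a\in\mathcal A_j(p)}e^{-j\,\mathrm{kl}(u,a)}\le C\sqrt x$ for every $u\in[0,1]$;*

*(ii) if $N\le n<2N$ and $j$ is admissible, then $n\,\mathrm{kl}(\hat p,a)\le2\pi^2$ for some $a\in\mathcal A_j(p)$.*

*Proof.* Write $\vartheta_u=\arcsin\sqrt u$. Let $H(u,v)$ be the Hellinger distance, that is, the Euclidean distance between $(\sqrt u,\sqrt{1-u})$ and $(\sqrt v,\sqrt{1-v})$. Then

$$\mathrm{kl}(u,v)\ge H(u,v)^2\ge(\vartheta_u-\vartheta_v)^2/4.\tag{13}$$

Put $\Delta=\pi/(2\lceil\sqrt N\rceil)$. Let $\mathcal A$ consist of the points $a$ with $\vartheta_a=(i-\frac12)\Delta$, for $1\le i\le\lceil\sqrt N\rceil$.

Choose $a\in\mathcal A$ with $|\vartheta_a-\vartheta_{\hat p}|\le\Delta/2$. Since $\sin2\vartheta_a\ge\sin\Delta\ge\Delta/2$, we have $\sin(\vartheta_{\hat p}+\vartheta_a)\le2\sin2\vartheta_a$. Therefore

$$\mathrm{kl}(\hat p,a)\le\frac{(\hat p-a)^2}{a(1-a)}=\frac{4\sin^2(\vartheta_{\hat p}-\vartheta_a)\sin^2(\vartheta_{\hat p}+\vartheta_a)}{\sin^22\vartheta_a}\le4\Delta^2\le\frac{\pi^2}N.\tag{14}$$

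If $j\ge N/2$, take $\mathcal A_j(p)=\mathcal A$. Part (ii) follows from (14). Part (i) follows from (13) by summing a Gaussian series, since $j\Delta^2\ge\pi^2/32$.

If $j<N/2$, take

$$\mathcal A_j(p)=\big\{a\in\mathcal A:|\vartheta_a-\vartheta_p|\le8\sqrt{x/N}+\Delta\big\}.$$

This set has at most $C\sqrt x$ elements, which gives (i). If $j$ is admissible, then $n\tau\le\max(j,\frac12)$, so $\tau\le\frac12$ and $r-\hat p\ge(p-\hat p)/2$. It follows that

$$\sqrt r-\sqrt{\hat p}\ge\tfrac12\big(\sqrt p-\sqrt{\hat p}\big),\qquad\sqrt{1-\hat p}-\sqrt{1-r}\ge\frac{p-\hat p}{4\sqrt{1-\hat p}}\ge\tfrac14\big(\sqrt{1-\hat p}-\sqrt{1-p}\big).$$

Thus $H(\hat p,p)\le4H(\hat p,r)\le4\sqrt{x/N}$, and (13) gives $|\vartheta_{\hat p}-\vartheta_p|\le8\sqrt{x/N}$. The point $a$ of (14) therefore belongs to $\mathcal A_j(p)$, which proves (ii). □
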